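\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\lam}{\underline{\lambda}}
\newcommand{\om}{\overline{\omega}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Heterogeneous oscillators with hybrid coupling over a tree: an elementary proof of uniform global practical synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider phase oscillators with bounded, heterogeneous frequencies, connected over a tree by the hybrid rules of Mariano, Bertollo, Postoyan and Zaccarian. The coupling function is odd, piecewise continuous, and bounded below by a class $\K$ function for positive arguments. We give a short proof of their main theorem, a global practical $\KL$ estimate whose comparison functions do not depend on the coupling gain. The proof keeps their Lyapunov function, but needs no generalized gradients, set-valued Lie derivatives, non-pathological functions or comparison lemma. It rests on one algebraic inequality between the initial and current values of the Lyapunov function. When the coupling function is discontinuous at the origin and the gain is large enough, the same inequality gives synchronization in prescribed finite time.
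\end{abstract}

\section{Introduction}

The Kuramoto model (\cite{Kuramoto}) is the standard description of coupled phase oscillators and the starting point of many synchronization protocols (\cite{DorflerBullo}). Sinusoidal coupling, however, creates equilibria away from the synchronization set, so that convergence cannot be global and uniform even for identical oscillators (\cite{Sepulchre}). A hybrid remedy, in which logic variables unwind the phase differences, was proposed in (\cite{IFAC}) and analyzed there for two oscillators. Mariano, Bertollo, Postoyan and Zaccarian (\cite{MBPZ}) extended it to any tree, to bounded heterogeneous frequencies, and to odd, piecewise continuous couplings with a class $\K$ lower bound. Their main result \cite[Thm.~1]{MBPZ} bounds the distance to synchronization by a transient and an offset. Increasing the coupling gain accelerates the former and reduces the latter.

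The proof in (\cite{MBPZ}), which is the only one we know of, has two layers. The first one estimates the derivative of a non-smooth Lyapunov function $V$. It introduces Clarke's generalized gradient (\cite{Clarke}), bounds the set-valued Lie derivative of (\cite{BC99}), proves that $V$ is non-pathological, and then invokes results of (\cite{Valadier,BC03}) to return to solutions. The second layer constructs three comparison functions by compactness, rescales time, and follows the input-to-state stability argument of \cite[Lemma~2.14]{SontagWang} on hybrid time domains. The same non-smooth tools are applied to Lur'e systems in (\cite{MPZ}).

In this work, we replace each layer by an observation that takes a few lines to prove. First, except at countably many instants, a phase mismatch cannot have a nonzero velocity while sitting at a discontinuity of the coupling function. Hence the smooth formula for $\dot V$ holds almost everywhere. Secondly, if $V$ is above a certain threshold at the current time, then it has never been below its current value. Its rate of decrease over the entire past is thus bounded below by a constant. Integrating this constant gives an algebraic inequality (Proposition~\ref{prop:key}), from which we read off the $\KL$ estimate. We obtain \cite[Thm.~1]{MBPZ} with no additional assumption. The finite-time result \cite[Thm.~3]{MBPZ}, for couplings that are discontinuous at the origin, is another instance of the same inequality.

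The ingredients have earlier sources. The function $V$, up to a constant factor, and the use of the least eigenvalue $\lam$ defined below are taken from (\cite{MBPZ}). Our chain rule is an elementary case of classical results (\cite{SerrinVarberg}), and the distinction between zero and nonzero velocity already appears in the proof of \cite[Prop.~4]{MBPZ}, as a step towards the non-pathological property. Integrals of discontinuous nonlinearities are differentiated along trajectories in, e.g., (\cite{FortiNistri,deBruin}). Invariance of a sublevel set is the usual first step towards input-to-state stability (\cite{SontagWang}), and bounding a monotone integrand by its final value is the familiar way of proving $O(1/t)$ rates for convex gradient flows. Our contribution is to show that these steps suffice. None of the results cited above is used in our proofs.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:model} recalls the model. The main theorem is derived from Proposition~\ref{prop:key} in Section~\ref{sec:as}, and the finite-time result in Section~\ref{sec:ft}. Proposition~\ref{prop:key} is proved in Section~\ref{sec:proof}. A count of the jumps, which the main theorem does not need, is left to the Appendix.

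\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation}.
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $|x|_\A$ for the Euclidean distance from $x$ to a set $\A$, and $e_i$ for the $i$-th coordinate vector. The closure and the closed convex hull are denoted by $\cl$ and $\overline{\mathrm{co}}$. A function on $\real_{\geq0}$ is of class $\K$ if it is continuous, strictly increasing and zero at zero, and of class $\K_\infty$ if it is also unbounded. As in \cite[Ch.~3]{GST}, a function $\beta(r,\tau)\geq0$ is of class $\KL$ if it is nondecreasing in $r$, nonincreasing in $\tau$, and tends to zero both as $r\to0$ and as $\tau\to\infty$. We use two facts of real analysis: an absolutely continuous function is the integral of its derivative, which exists almost everywhere, and a Lipschitz function of an absolutely continuous function is absolutely continuous.

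\smallskip
\noindent\textbf{Background on graph theory}.
We fix an oriented tree with $n\geq2$ nodes and $m=n-1$ edges. Its incidence matrix $B\in\real^{n\times m}$ has $e_k-e_i$ as its $\ell$-th column when edge $\ell$ goes from node $i$ to node $k$. If $Bs=0$, then $s$ vanishes on each edge attached to a leaf, and removing leaves repeatedly gives $s=0$. Hence $\lam:=\lambda_{\min}(B^\top B)>0$.

\section{Oscillators with hybrid coupling}
\label{sec:model}

We recall the regularized model \cite[eq.~(8)]{MBPZ} in vector form. Fix $\delta\in(0,\pi)$ and let $p:=\pi+\delta$. The state $x$ collects one phase per node and one logic variable per edge, and it determines the vector $z$ of phase mismatches:
\[
x=(\theta,q)\in X:=[-p,p]^n\times\{-1,0,1\}^m,\qquad z:=B^\top\theta+2\pi q.
\]

\subsection{Flow dynamics}

Throughout the paper, the coupling function is assumed to satisfy the following property, which is \cite[Property~1]{MBPZ}.

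\begin{property}
\label{pty:sigma}
The function $\sigma:[-p,p]\to\real$ is odd, has finitely many discontinuities, and has finite one-sided limits. For some $\alpha\in\K$, it satisfies $\sigma(r)\geq\alpha(r)$ for all $r\in(0,p]$.
\end{property}

Only the values of $\alpha$ on $[0,p]$ matter, so we take $\alpha\in\K_\infty$. The Krasovskii regularization of $\sigma$ is
$\widehat\sigma(r):=\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\,\sigma([r-\varepsilon,r+\varepsilon]\cap[-p,p])$.
It equals $\{\sigma(r)\}$ wherever $\sigma$ is continuous, and its largest value is $c:=\sup|\sigma|\in(0,\infty)$. As $\sigma$ has constant sign near any $r\neq0$ and $\alpha$ is continuous,
\begin{equation}
\label{eq:sector}
|\varsigma|\geq\alpha(|r|),\qquad\forall r\in[-p,p],\ \forall\varsigma\in\widehat\sigma(r).
\end{equation}
Given a coupling gain $\kappa>0$ and frequency bounds $\omega_{\rm m}\leq\omega_{\rm M}$, the flow is the differential inclusion
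\begin{equation}
\label{eq:flow}
\dot\theta=\omega-\kappa Bs,\quad\dot q=0,\qquad
\omega\in[\omega_{\rm m},\omega_{\rm M}]^n,\quad s_\ell\in\widehat\sigma(z_\ell)\ \text{ for all }\ell.
\end{equation}
Every such $\omega$ satisfies $|B^\top\omega|\leq\om:=m(\omega_{\rm M}-\omega_{\rm m})$.

\subsection{Jump dynamics}

A jump of \emph{edge} $\ell$ is allowed from $\{x\in X:|z_\ell|\geq p\}$. It changes only $q_\ell$, to a value in $\{-1,0,1\}$ that minimizes $|z_\ell^+|$. A jump of \emph{node} $i$ is allowed from $\cl\{x\in X:|\theta_i|=p,\ |z|_\infty<p\}$, and it is given by
\begin{equation}
\label{eq:node}
\theta^+=\theta-2\pi\sign(\theta_i)\,e_i,\qquad q^+=q+\sign(\theta_i)\,B^\top e_i.
\end{equation}

\begin{lemma}
\label{lem:jumps}
Every jump satisfies $x^+\in X$ and $|z_\ell^+|\leq|z_\ell|$ for all $\ell$. Node jumps leave $z$ unchanged.
\end{lemma}

\begin{proof}
For an edge jump, the claim holds because the current value of $q_\ell$ is a candidate in the minimization. For a jump of node $i$, \eqref{eq:node} gives $z^+=z$ and $|\theta_i^+|=\pi-\delta$. The integer $q_\ell$ changes only if edge $\ell$ joins $i$ to some node $k$. In that case $2\pi|q_\ell^+|\leq|z_\ell|+|\theta_k|+|\theta_i^+|\leq3\pi+\delta<4\pi$, so that $|q_\ell^+|\leq1$.
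\end{proof}

\subsection{Overall model}

Let $D$ be the union of the $m+n$ sets from which jumps are allowed, and let $C:=\cl(X\setminus D)$. On $C$ we have $|z|_\infty\leq p$, so that \eqref{eq:flow} is well defined. \emph{Solutions} are understood as in \cite[Ch.~2]{GST}. They start in $X$ and are indexed by the elapsed time $t$ and the number $j$ of jumps. Between jumps, they are locally absolutely continuous, stay in $C$, and satisfy \eqref{eq:flow} at almost every time, for some $\omega$ and $s$ depending on that time. By Lemma~\ref{lem:jumps}, they never leave $X$. All the estimates below apply to every solution, maximal or not.

\section{Asymptotic stability properties}
\label{sec:as}

\subsection{Synchronization set and main result}

The synchronization set is the nonempty compact set $\A:=\{x\in X:z=0\}$, on which all the phases agree modulo $2\pi$. The following statement is \cite[Thm.~1]{MBPZ}, with a maximum in place of the sum appearing there.

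\begin{theorem}
\label{thm:main}
Consider the model of Section~\ref{sec:model} over a tree, with $\sigma$ satisfying Property~\ref{pty:sigma}. There exist $\beta_\circ\in\KL$ and $\gamma_\circ\in\K_\infty$, independent of $\kappa$, $\omega_{\rm m}$ and $\omega_{\rm M}$, such that, for every $\kappa>0$, every solution $x$ and every $(t,j)\in\dom x$,
\begin{equation}
\label{eq:main}
|x(t,j)|_\A\leq\max\Big\{\beta_\circ\big(|x(0,0)|_\A,\kappa t\big),\ \gamma_\circ\big((\kappa\lam)^{-1}c\,\om\big)\Big\}.
\end{equation}
\end{theorem}

\subsection{A Lyapunov function and its properties}

Extend $\sigma$ to $\real$ by the value $\sigma(p)$ on $(p,\infty)$ and $\sigma(-p)$ on $(-\infty,-p)$, and define
\[
V(x):=\frac1{mc}\sum_{\ell=1}^m\Phi(z_\ell),\qquad\Phi(r):=\int_0^r\sigma(u)\,du.
\]
By Property~\ref{pty:sigma}, $\Phi$ is even, $c$-Lipschitz, zero at zero and strictly increasing on $\real_{\geq0}$. Thus $V$ is continuous and nonnegative on $X$, and it vanishes exactly on $\A$.

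\begin{lemma}
\label{lem:bounds}
There exists $\psi\in\K_\infty$, independent of $\kappa$, $\omega_{\rm m}$ and $\omega_{\rm M}$, such that
\[
V(x)\leq|z|_\infty\leq7|x|_\A,\qquad|x|_\A\leq\psi(V(x)),\qquad\forall x\in X.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\Phi(r)\leq c|r|$. The second one holds because $z_\ell$ is a linear form in $x$, of norm $\sqrt{2+4\pi^2}<7$, that vanishes on $\A$. For the third one, let $g(v):=\max\{|x|_\A:x\in X,\ V(x)\leq v\}$. This function is nondecreasing, and $g(v)\to g(0)=0$ as $v\to0$ by compactness of $X$. For $v>0$, its average over $[v,2v]$ is continuous and nondecreasing in $v$, and lies between $g(v)$ and $g(2v)$. Hence we may take $\psi(v):=v+\frac1v\int_v^{2v}g(u)\,du$, with $\psi(0):=0$.
\end{proof}

All that we need to know about the dynamics is contained in the next proposition, proved in Section~\ref{sec:proof}.

\begin{proposition}
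\label{prop:key}
Let $\varphi:\real_{>0}\to\real_{>0}$ be nondecreasing and such that $|\varsigma|\geq\varphi(|r|)$ whenever $0<|r|\leq p$ and $\varsigma\in\widehat\sigma(r)$. Let $\kappa>0$ and $v_*\geq0$ satisfy $\kappa\lam\varphi(u)\geq2\om$ for all $u>v_*$. Then, for every solution $x$ and every $(t,j)\in\dom x$, the number $v:=V(x(t,j))$ satisfies
\begin{equation}
\label{eq:key}
v\leq v_*\qquad\text{or}\qquad v+\frac{\kappa\lam\,t}{2mc}\,\varphi(v)^2\leq V(x(0,0)).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sector}, Proposition~\ref{prop:key} applies with $\varphi=\alpha$ and $v_*=\alpha^{-1}(2\om/(\kappa\lam))$. Let $r:=|x(0,0)|_\A$. In the second case of \eqref{eq:key}, each of the two terms on the left-hand side is at most $7r$ by Lemma~\ref{lem:bounds}. This means that $v\leq b(r,\kappa t)$, where $b(r,0):=7r$ and
\[
b(r,\tau):=\min\left\{7r,\ \alpha^{-1}\left(\sqrt{\frac{14\,mc\,r}{\lam\,\tau}}\right)\right\},\qquad\tau>0.
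\]
In both cases, $|x(t,j)|_\A\leq\psi(v)\leq\max\{\psi(b(r,\kappa t)),\psi(v_*)\}$. This is \eqref{eq:main} with
\[
\beta_\circ:=\psi\circ b\in\KL,\qquad\gamma_\circ(u):=\psi\big(\alpha^{-1}(2u/c)\big),
\]
and neither function involves $\kappa$, $\omega_{\rm m}$ or $\omega_{\rm M}$.
\end{proof}

\subsection{Estimates in hybrid time}

To measure time by $t+j$, we argue as in (\cite{MBPZ}) and use a dwell-time bound, whose proof is in the Appendix.

\begin{lemma}
\label{lem:count}
For each $\kappa>0$, there exists a continuous, nondecreasing and unbounded $\chi:\real_{\geq0}\to\real_{\geq0}$ such that $t\geq\chi(t+j)$ on the domain of every solution.
\end{lemma}

We then recover \cite[Thm.~2, Cors.~1 and 2]{MBPZ}.

\begin{corollary}
\label{cor:hybrid}
In the setting of Theorem~\ref{thm:main}, for each $\kappa>0$ there exists $\beta\in\KL$ such that \eqref{eq:main} holds with its first term replaced by $\beta(|x(0,0)|_\A,t+j)$. The second term tends to zero as $\kappa\to\infty$. It can be omitted for the solutions that flow with $\omega_1=\dots=\omega_n$ at almost every time.
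\end{corollary}

\begin{proof}
Take $\beta(r,\tau):=\beta_\circ(r,\kappa\chi(\tau))$. The second claim holds because $\gamma_\circ$ does not depend on $\kappa$. Finally, the proof of Proposition~\ref{prop:key} uses $\om$ only as a bound on $|B^\top\omega|$ along the solution, so $\om$ may be replaced by $0$ when the frequencies coincide.
\end{proof}

\subsection{Why the Lyapunov function depends on the coupling}

This subsection is not used elsewhere. One may hope to avoid non-smoothness altogether through a function that does not involve $\sigma$, such as $z^\top(B^\top B)^{-1}z$, whose derivative is $-2\kappa z^\top s\leq0$ when $\omega=0$. The following example shows the obstruction.

\begin{proposition}
Consider the star with five edges oriented away from the center, with $\delta=\pi/5$, $\kappa=1$ and $\omega_{\rm m}=\omega_{\rm M}=0$. There is no continuous $W:\real^5\to\real$ such that, for every $\sigma$ satisfying Property~\ref{pty:sigma}, $W(z)$ strictly decreases along flows outside $\A$ and does not increase across jumps.
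\end{proposition}

\begin{proof}
Suppose that $W$ exists. Let edge $\ell$ go from node $6$ to node $\ell$, and consider
\[
y(t):=\tfrac{\pi}{10}(8,0,-3,-6,-9)-t\,(24,9,9,9,9),\qquad t\in[0,\tfrac{\pi}{30}].
\]
Since $(B^\top Bs)_\ell=s_\ell+\sum_ks_k$, we have $\dot y=-B^\top Bs$ with $s=(14,-1,-1,-1,-1)$. At all but finitely many times $t_0$, we have $-p<y_\ell<0<y_1<p$ and $y_1\neq|y_\ell|$ for all $\ell\geq2$. For such a $t_0$, let $\sigma$ be the odd function equal to $14$ on a small interval around $y_1(t_0)$ and to $1$ on the rest of $(0,p]$. It satisfies Property~\ref{pty:sigma}, and near $t_0$ the arc $y$ is the mismatch of a solution flowing through $\theta=(y(t_0),0)$, $q=0$. Hence $W\circ y$ is strictly decreasing.

At the endpoint $\frac{\pi}{10}(0,-3,-6,-9,-12)$, realized in the same way, a jump of edge $5$ leads to $\frac{\pi}{10}(0,-3,-6,-9,8)$. This is a cyclic shift of $y(0)$. Applying the argument five times, with the leaves permuted accordingly, gives $W(y(0))<W(y(0))$.
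\end{proof}

\section{Prescribed finite-time stability properties}
\label{sec:ft}

Suppose that $\sigma$ is discontinuous at the origin. Being odd, it then has a nonzero right limit there, and Property~\ref{pty:sigma} gives $\mu:=\inf_{(0,p]}\sigma>0$. We can thus choose a constant $\varphi$ in Proposition~\ref{prop:key}, which yields \cite[Thm.~3]{MBPZ}.

\begin{theorem}
\label{thm:ft}
In the setting of Theorem~\ref{thm:main}, let $\sigma$ be discontinuous at the origin, let $T>0$, and let
\begin{equation}
\label{eq:gain}
\kappa\geq\max\left\{\frac{2\om}{\lam\mu},\ \frac{2mc\,\max_XV}{\lam\mu^2T}\right\}.
\end{equation}
There exists $\beta\in\KL$ such that, for every solution $x$ and every $(t,j)\in\dom x$:\\
(i) $|x(t,j)|_\A\leq\beta(|x(0,0)|_\A,t+j)$;\\
(ii) $x(t,j)\in\A$ if $t\geq T$.
\end{theorem}

\begin{proof}
We have $|\varsigma|\geq\mu$ whenever $r\neq0$ and $\varsigma\in\widehat\sigma(r)$. By \eqref{eq:gain}, Proposition~\ref{prop:key} applies with $\varphi\equiv\mu$ and $v_*=0$. It gives
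\[
V(x(t,j))\leq\max\{0,\ V(x(0,0))-at\},\qquad a:=\frac{\kappa\lam\mu^2}{2mc}.
\]
Item (ii) follows because $aT\geq\max_XV$. By Lemmas~\ref{lem:bounds} and \ref{lem:count}, item (i) holds with $\beta(r,\tau):=\psi(\max\{0,7r-a\chi(\tau)\})$.
\end{proof}

The first threshold in \eqref{eq:gain} is $\mu/c\leq1$ times the value $2c\om/(\lam\mu^2)$ used in the proof of \cite[Lemma~10]{MBPZ}.

\section{Proof of Proposition~\ref{prop:key}}
\label{sec:proof}

We first check that $\Phi$ can be differentiated along solutions as if it were smooth.

\begin{lemma}
\label{lem:chain}
Let $y$ be an absolutely continuous function from an interval to $[-p,p]$. For almost all $t$, we have $\frac{d}{dt}\Phi(y(t))=\varsigma\,\dot y(t)$ for every $\varsigma\in\widehat\sigma(y(t))$.
\end{lemma}

\begin{proof}
Let $N$ be the finite set of discontinuities of $\sigma$, and let $t$ be a time at which $\dot y(t)$ exists. If $y(t)\notin N$, the identity is the ordinary chain rule. If $\dot y(t)=0$, both sides are zero because $\Phi$ is Lipschitz. In the remaining case, $y(t)\in N$ and $\dot y(t)\neq0$, so that $y(t')\notin N$ for all $t'\neq t$ close to $t$. The times in this last case are therefore isolated from each other, and there are at most countably many of them.
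\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We write $V$ for its value along the solution. It does not increase across jumps by Lemma~\ref{lem:jumps}, since $\Phi(r)$ increases with $|r|$. Between jumps it is locally absolutely continuous, and Lemma~\ref{lem:chain} and \eqref{eq:flow} give, almost everywhere,
\[
mc\,\dot V=s^\top\dot z=s^\top B^\top\omega-\kappa|Bs|^2\leq\om|s|-\kappa\lam|s|^2.
\]
When $V>v_*$, considering an edge with the largest mismatch gives $|s|\geq\varphi(|z|_\infty)\geq\varphi(V)\geq2\om/(\kappa\lam)$. Then $\om|s|\leq\frac12\kappa\lam|s|^2$, so that
\begin{equation}
\label{eq:decay}
\dot V\leq-\frac{\kappa\lam}{2mc}\,\varphi(V)^2\qquad\text{at almost all times at which }V>v_*.
\end{equation}
It follows that $\max\{V,v_*\}$ is nonincreasing along the solution. Indeed, it does not increase across jumps and is locally absolutely continuous between them. Almost everywhere, its derivative is negative if $V>v_*$, by \eqref{eq:decay}, and zero otherwise, as the function is then at a minimum.

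Now suppose that $v=V(x(t,j))>v_*$. By this monotonicity, $V\geq v$ at all earlier hybrid times. Hence \eqref{eq:decay} gives $\dot V\leq-\frac{\kappa\lam}{2mc}\varphi(v)^2$ almost everywhere on the flow intervals preceding $(t,j)$, whose total length is $t$. Integrating over these intervals and adding the nonpositive increments at the jumps yields the second case of \eqref{eq:key}.
\end{proof}

\section{Conclusions}

We gave a self-contained proof of the practical synchronization theorem of (\cite{MBPZ}) for trees, under its original assumptions, using only one-variable calculus and one compactness argument. The single inequality \eqref{eq:key} gives the practical estimate, the asymptotic estimate for identical frequencies, and the finite-time estimate for large gains and couplings that are discontinuous at the origin. The tree structure enters only through $\lam>0$. Graphs with cycles, on which these coupling rules may fail to synchronize \cite[Sec.~5.2]{MBPZ}, are not addressed here.

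\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Since $\omega$ and $s$ in \eqref{eq:flow} are bounded, there exists $M>0$ bounding every $|\dot\theta_i|$ and $|\dot z_\ell|$ along all solutions. A jump of node $i$ requires $|\theta_i|=p$ and results in $|\theta_i^+|=p-2\delta$, and no other jump changes $\theta_i$. A jump of edge $\ell$ requires $|z_\ell|\geq p$ and results in $|z_\ell^+|\leq\max\{\pi,2\delta\}$, because every point of $[-2p,2p]$ lies within that distance of $\{-2\pi,0,2\pi\}$. By Lemma~\ref{lem:jumps} and the definition of edge jumps, no other jump changes $z_\ell$.

Two jumps of the same node, or of the same edge, are thus separated by at least $h:=\min\{\delta,\pi-\delta\}/M$ units of time. Hence $j\leq(n+m)(1+t/h)$ on the domain of every solution, and the claim holds with
\[
\chi(\tau):=\frac{h}{h+n+m}\max\{0,\ \tau-n-m\}.\qedhere
\]
\end{proof}

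\end{document}
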